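# The Price of Convexity in Robust Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately convex losses can predict in functional linear regression. The predictor is Gaussian with polynomially decaying eigenvalues, and the errors are i.i.d., independent of the predictor, and otherwise arbitrary. Over a ball of a reproducing kernel Hilbert space, the best worst-case prediction error of a convex method is given, in probability and with its exact constant, by one scalar equation. The lower bound holds simultaneously for all convex permutation-invariant functions of the residuals, so the loss, scale and smoothing parameter may depend on the data in any way. It requires only convex penalties listed in advance and a nondegenerate fit of norm at most $n^{\log n}$. The bound is attained by a penalized M-estimator built from the error distribution and the covariance. For some error densities, the biweight loss beats every such convex fit by a power of the sample size. We also find the optimal convex loss for high-dimensional linear regression with Gaussian design, without assuming log-concave errors.

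*Key words and phrases:* Antitonic information, Gaussian comparison, non-convex loss, Pinsker constant, pseudo data, robust functional linear regression.

## 1 Introduction

The standard model for predicting a scalar outcome from a curve is

$$Y=\int_{\mathcal T}X(t)\beta_0(t)\,dt+\varepsilon. \tag{1}$$

We absorb the intercept and scale into the distribution $F$ of $\varepsilon$. Given $n$ independent observations $(x_i,y_i)$, let $r(\beta)$ be the vector of residuals $y_i-\int x_i\beta$. Robust estimators of the slope usually solve

$$\min_{\alpha\in\mathbb R,\ \beta\in\mathcal H}\ \frac1n\sum_{i=1}^n\rho\Big(\frac{r_i(\beta)-\alpha}{\hat\sigma}\Big)+\lambda J(\beta), \tag{2}$$

where $\mathcal H$ is a reproducing kernel Hilbert space (RKHS).

Yuan and Cai (2010) obtained the rate of convergence for squared loss. Shin and Lee (2016) extended it to smooth outlier-resistant losses by comparing (2) with least squares on pseudo data, an idea of Cox (1983). See also Kalogridis and Van Aelst (2023). In the simulations of Shin and Lee, non-convex losses were clearly better under severe contamination. Their theory gives the same rate for both kinds of loss, and covers only some stationary point in the non-convex case. This leaves open whether non-convexity is needed, or whether a better convex loss with better tuning would do as well.

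Related questions have been studied for ordinary linear regression. In fixed dimension, Feng, Kao, Xu and Samworth (2024) showed that the best variance of a convex M-estimator is governed by the *antitonic information* of the errors. When the dimension is proportional to $n$, Bean, Bickel, El Karoui and Yu (2013) derived the optimal loss for log-concave errors from the error law convolved with a Gaussian. Taheri, Pedarsani and Thrampoulidis (2021) gave Fisher information lower bounds with a ridge penalty. Compton and Schramm (2026) proved that convex M-estimators are suboptimal in a model with a planted set of noiseless observations.

This paper finds the exact limit of convex methods in (1), for a Gaussian predictor and every $F$. The relevant quantity combines the ideas of Feng et al. and Bean et al.: it is the antitonic information of $F$ after smoothing by the estimator's own prediction error. The main step is a converse to the pseudo data argument. No convex fit, however its loss was selected, improves on least squares applied to Gaussian pseudo data at an explicit noise level. To our knowledge, a sharp bound that is simultaneous over all convex losses is new even for ordinary linear regression in growing dimension.

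Section 2 defines the estimators and the information. Section 3 states the main results, and Section 4 compares convex and non-convex losses. The proofs are in Section 5.

## 2 Convex Functional Linear Regression

Let $\mathcal H$ be separable and continuously embedded in $\mathcal L_2(\mathcal T)$. Suppose that $\|\beta\|_\Gamma^2=E(\int X\beta)^2$ defines a norm on $\mathcal H$. Choose an orthonormal basis $(e_k)$ of $\mathcal H$ that is also orthogonal for this norm, with $\nu_k=\|e_k\|_\Gamma^2$ nonincreasing. Put

$$\theta_k=\nu_k^{1/2}\langle\beta,e_k\rangle_{\mathcal H},\qquad z_{ik}=\nu_k^{-1/2}\int x_ie_k,\qquad Z=(z_{ik}).$$

We identify $\beta$ with $\theta$, and write $|\cdot|$ for the Euclidean or $\ell_2$ norm. Then

$$\|\beta\|_\Gamma=|\theta|,\qquad \|\beta\|_{\mathcal H}^2=\sum_k\theta_k^2/\nu_k,\qquad r(\beta)=\varepsilon+Zh,\quad h=\theta_0-\theta,$$

where $\varepsilon$ also denotes the vector of errors.

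Set $R_n=n^{\log n}$. Let $\mathcal J$ be a nonrandom list of at most $R_n$ lower semicontinuous convex penalties $J:\mathcal H\to(-\infty,\infty]$.

**Definition.** A slope $\hat\beta$ is a *convex fit* with penalty $J\in\mathcal J$ if it minimizes $L(r(\beta))+J(\beta)$, with finite value, for some convex permutation-invariant $L:\mathbb R^n\to(-\infty,\infty]$. The minimum must be nondegenerate: either $L(r(\hat\beta))>\inf_{\mathbb R^n}L$ or $J(\hat\beta)>\inf_{\mathcal H}J$.

Nondegeneracy excludes cases such as $L=J=0$. The function $L$ may depend on the data, on $F$, and even on $\beta_0$. The definition therefore covers (2) with convex $\rho$ and any rule for selecting $\rho$, $\hat\sigma$ and $\lambda>0$. It also covers quantile and rank regression, square-root criteria, and convex joint estimation of scale.

For $v>0$, let $W=\varepsilon/\sqrt v+U$, where $U$ is standard normal and independent of $\varepsilon$. Let $\psi(W)=\psi_v(W)$ be the $L_2$ projection of $U$ on the cone of nondecreasing functions of $W$, and define

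$$q(v)=E\psi(W)^2=\sup_{f\text{ nondecreasing}}\frac{\{EUf(W)\}^2}{Ef(W)^2}. \tag{3}$$

Thus $q(v)/v$ is the antitonic information of $F*N(0,v)$.

**Proposition 1.** *For every $F$ the following hold.*

(i) *$0<q\le1$, $q(v)$ is nondecreasing, and $q(v)/v$ is nonincreasing.*

(ii) *$\psi$ is 1-Lipschitz, and $\psi(W)$ is a conditional expectation of $U$.*

(iii) *For $\Delta\ge0$, define $\psi^\Delta$ by $\psi^\Delta(x+\Delta\psi(x))=\psi(x)$. Then $|\psi^\Delta|\le|\psi|$ and $EU\psi^\Delta(W)\ge q(v)/(1+\Delta)$.*

We now construct the estimator that will be optimal. Take $v>0$ and weights $w_k\in[0,1]$, finitely many of them nonzero. Put $d=nq(v)$, and suppose that $\tau_0=\sum_kw_k/d<1$. Following the inversion of the Moreau envelope in Bean et al. (2013), define $\rho$ by

$$\rho'(x-\tau_0\psi_v(x))=\psi_v(x).$$

By Proposition 1, $\rho$ is convex and $\rho'$ is $(1-\tau_0)^{-1}$-Lipschitz. The estimator minimizes

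$$\sum_{i=1}^n\rho\Big(\frac{r_i(\beta)}{\sqrt v}\Big)+\frac d{2v}\sum_{k:w_k>0}\Big(\frac1{w_k}-1\Big)\theta_k^2, \tag{4}$$

subject to $\theta_k=0$ whenever $w_k=0$.

## 3 Asymptotic Properties

We use three assumptions.

(A1) $X$ is a centered Gaussian element of $\mathcal L_2(\mathcal T)$.

(A2) The errors are i.i.d. with distribution $F$ and independent of the predictors.

(A3) $k^{2a}\nu_k\to Q$ for fixed $a>1/2$ and $Q>0$.

Under (A1), the $z_{ik}$ are independent standard normal variables. The exponent $a$ corresponds to $r+s$ in Shin and Lee (2016). We assume no density, symmetry or moment for $F$.

Given $v,d>0$, define Gaussian pseudo data

$$\tilde Y=\theta_0+\sqrt{v/d}\;\xi,$$

where $\xi$ is a standard normal sequence independent of the sample. For each nonempty set $K=K_{J,c}=\{\beta:J(\beta)\le c,\ \|\beta\|_{\mathcal H}\le R_n\}$, let $\tilde\theta_K$ be the least squares fit on $K$. It maximizes $\langle\tilde Y,\theta\rangle-|\theta|^2/2$ over $K$.

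**Theorem 1.** *Assume (A1) and (A2). All elements of the model may vary with $n$, subject to $\sum_k\nu_k\le n$ and $\|\beta_0\|_{\mathcal H}\le R_n$. Suppose that*

$$v\ge1/R_n,\qquad d\ge nq(v),\qquad d/\log^{10}n\to\infty.$$

*Fix $\delta>0$. With probability tending to one, every convex fit $\hat\beta$, with penalty $J\in\mathcal J$ and $\|\hat\beta\|_{\mathcal H}\le R_n$, satisfies*

$$\|\hat\beta-\beta_0\|_\Gamma^2\le v\quad\Longrightarrow\quad|\tilde\theta_K-\theta_0|^2\le(1+\delta)v,\qquad K=K_{J,J(\hat\beta)}.$$

This comparison holds separately for each slope and each penalty. It turns lower bounds for constrained least squares in Gaussian noise into lower bounds for all convex robust fits.

Under (A3), define $v_n$ by

$$\boxed{\;n\,q(v_n)\,v_n^{1/(2a)}=A,\qquad A=\frac a{a+1}\{(2a+1)Q\}^{1/(2a)}.\;} \tag{5}$$

By Proposition 1(i), the solution exists and is unique for every $F$. It is at least $(A/n)^{2a}$, and for fixed $F$ it is $O(n^{-2a/(2a+1)})$.

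**Theorem 2.** *Assume (A1)–(A3). Let $F$ be any fixed distribution, or let it vary with $n$ so that $v_n\le n^{-c}$ for some $c>0$. Fix $\delta\in(0,1)$.*

(i) *For every sequence of lists $\mathcal J$, there are slopes $\beta_0=\beta_{0,n}$ with $\|\beta_0\|_{\mathcal H}\le1$ for which the following holds. With probability tending to one, every convex fit with $\|\hat\beta\|_{\mathcal H}\le R_n$ satisfies*

$$\|\hat\beta-\beta_0\|_\Gamma^2>(1-\delta)v_n.$$

(ii) *In (4), take $v=(1+\delta/2)v_n$ and $w_k=(1-\sqrt{\nu_D/\nu_k})_+$, where $(2a+1)\nu_D/v_n\to1+\delta/4$. The resulting estimator satisfies*

$$\sup_{\|\beta_0\|_{\mathcal H}\le1}P\{\|\hat\beta-\beta_0\|_\Gamma^2>(1+\delta)v_n\}\to0.$$

If $q(v)/v\to i<\infty$ as $v\downarrow0$, then $v_n\sim\{A/(ni)\}^{2a/(2a+1)}$. This is the value of Pinsker (1980) for Gaussian noise of variance $1/i$. At the other extreme, if $q(0+)>0$, then $v_n\sim\{A/(nq(0+))\}^{2a}$. This case occurs whenever $F$ has an atom.

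**Remark.** The norm restriction is mild. The estimator in (ii) has $\|\hat\beta\|_{\mathcal H}\le1+|\hat\theta-\theta_0|/\sqrt{\nu_D}=O_p(1)$. For $J=\|\cdot\|_{\mathcal H}^2$, the restriction can be dropped from (i). Indeed, every fit then has $\hat\theta_k=\nu_k(Z^Tu)_k$ for some $u\in\mathbb R^n$. The first $2n$ columns of $Z$ have smallest singular value of order $\sqrt n$, so $\|\hat\beta\|_{\mathcal H}\le O_p(n^{2a})\|\hat\beta\|_\Gamma$ uniformly in $u$.

**Remark.** The estimator in (ii) uses $F$ and the covariance of $X$. We do not claim adaptation to either. Penalties constructed from the sample, such as truncation in the empirical principal components, are not covered by (i).

The same arguments solve the optimal loss problem of Bean et al. (2013) for arbitrary errors.

**Theorem 3.** *Let $y_i=z_i^T\theta_0+\varepsilon_i$, where the $z_i$ are independent $N(0,I_D)$ vectors, (A2) holds, and $\log^{11}n\le D\le n$. Both $F$ and $v>0$ may vary with $n$. Fix $\delta\in(0,1)$. Each of the following holds with probability tending to one.*

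(i) *If $nq(v)\le(1-\delta)D$, every convex fit with $J=0$ has $|\hat\theta-\theta_0|^2>v$.*

(ii) *If $(1+\delta)D\le nq(v)\le D/\delta$, every minimizer of (4) with $w_1=\dots=w_D=1$ has $|\hat\theta-\theta_0|^2\le(1+\delta)v$.*

## 4 Convex and Non-Convex Losses

Convexity can cost a power of $n$. We show this for a family of error distributions indexed by $b\in[0,1)$. Put

$$\sigma_n=(n^{-1}\log^2n)^{a/\{1+a(1-b)\}},\qquad D=\lceil\sigma_n^{-1/a}\rceil.$$

- For $b>0$, let $F$ have density proportional to $|x|^{-b}e^{-|x|}$. Use the biweight loss $1-(1-r^2/\sigma_n^2)_+^3$.
- For $b=0$, let $F$ be the equal mixture of the uniform distribution on $[-1,1]$ and the standard Cauchy distribution. Use the loss $I(|r|>1)$.

Let $\check\beta$ be a global minimizer of the summed loss over $\{\beta\in\operatorname{span}(e_1,\dots,e_D):\|\beta\|_{\mathcal H}\le1\}$.

**Theorem 4.** *Under (A1)–(A3), these distributions satisfy*

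$$v_n\asymp n^{-2a/\{1+2a(1-b)\}},$$

*whereas, uniformly over $\|\beta_0\|_{\mathcal H}\le1$,*

$$\|\check\beta-\beta_0\|_\Gamma^2=O_p\big((n^{-1}\log^2n)^{2a/\{1+a(1-b)\}}\big).$$

For example, with $a=3$ and $b=1/2$, the best convex rate is $n^{-1.5}$. The biweight achieves $n^{-2.4}$ up to logarithms. The theorem makes no claim about the cost of computing $\check\beta$.

## 5 Proofs

Write $\ell=\log n$. The positive constants $c,C$ may change from line to line. The increasing rearrangement of $x\in\mathbb R^n$ is $x^\uparrow$. The vector $g\in\mathbb R^n$ and the sequence $\xi$ are standard normal, independent of each other and of the sample.

### 5.1 Proof of Proposition 1

Let $\gamma$ and $G$ be the density and distribution function of $W$. The density is smooth and positive, and

$$E\{UI(W>x)\}=\gamma(x),\qquad s(x):=E(U\mid W=x)=-\gamma'(x)/\gamma(x).$$

Also $s'(x)=1-\operatorname{Var}(U\mid W=x)\le1$.

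Let $j=\gamma\circ G^{-1}$, with $j(0)=j(1)=0$, and let $\hat j$ be its least concave majorant. As in Feng et al. (2024),

$$\psi=-\hat j'\circ G,\qquad q(v)=\int_0^1(\hat j')^2.$$

To verify this, note that $-\hat j'\circ G$ is continuous and nondecreasing. It equals $s$ on the contact set $\mathcal C=\{\hat j\circ G=\gamma\}$. On each complementary interval it equals the conditional mean of $s(W)$ over that interval. It is therefore 1-Lipschitz and gives a conditional expectation of $U$. Moreover,

$$E\{U-\psi(W)\}=0,\qquad E[\{U-\psi(W)\}I(W>x)]=(j-\hat j)(G(x))\le0. \tag{6}$$

These properties characterize the projection. They prove (ii) and $0<q\le1$.

For monotonicity, write

$$\hat j(u)=\inf_{t\in\mathbb R}\Big[\sup_xE\,k_t(x-\varepsilon/\sqrt v)-tu\Big],\qquad k_t=\phi+t\Phi,$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. The function $k_t$ is unimodal with mode $t$. If $v'>v$, replacing $(x,v)$ by $(t+\sqrt{v/v'}(x-t),v')$ moves its argument toward $t$. Hence $\hat j$ increases pointwise with $v$.

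Now let $j_1\le j_2$ be concave functions that vanish at the endpoints and have square integrable derivatives. Then

$$\int j_1'(j_2'-j_1')=\int(j_2-j_1)\,d(-j_1')\ge0,\quad\text{so}\quad\int(j_1')^2\le\int(j_2')^2. \tag{7}$$

Thus $q$ is nondecreasing.

Next write $\sqrt{v'}U'=\sqrt vU+\sqrt{v'-v}\,U''$ with independent standard normals $U,U''$. For nondecreasing $f$,

$$EU'f(\varepsilon+\sqrt{v'}U')=\sqrt{v'/v}\;EUf(\varepsilon+\sqrt{v'}U').$$

Averaging over $U''$ preserves monotonicity and does not increase the second moment. Hence $q(v')\le(v'/v)q(v)$, which completes (i).

In (iii), the bound $|\psi^\Delta|\le|\psi|$ follows from monotonicity. Gaussian integration by parts gives

$$EU\psi^\Delta(W)=\int\gamma(x+\Delta\psi(x))\,\psi'(x)\,dx.$$

Only $\mathcal C$ contributes to this integral. Put $m=(\hat j\circ G)e^{\psi^2/2}$. Since $(\log\gamma)''\ge-1$, on $\mathcal C$ we have

$$\gamma(x+\Delta\psi(x))\ge m(x)\exp\{-(1+\Delta)^2\psi(x)^2/2\},$$

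with equality for $\Delta=0$.

Almost everywhere, $(\log m)'=\psi\{\psi'-\gamma/(\hat j\circ G)\}$. The factor in braces is nonpositive both on and off $\mathcal C$. Define $\bar m=m\circ\psi^{-1}$ almost everywhere on the range of $\psi$, and put $\bar m=0$ elsewhere. That range is an interval containing zero, so $\bar m$ is nonincreasing away from zero on each side. Consequently

$$EU\psi^\Delta(W)\ge\int\bar m(t)e^{-(1+\Delta)^2t^2/2}dt\ge\frac1{1+\Delta}\int\bar m(t)e^{-t^2/2}dt=\frac{q(v)}{1+\Delta}.\qquad\square$$

### 5.2 Three lemmas

The first lemma is a form of Gordon's comparison. Its use in regression goes back to Stojnic (2013) and Thrampoulidis, Oymak and Hassibi (2015). We need the columns to vary with the row, because this lets us treat all losses at once.

**Lemma 1.** *Let $(h_{ij},p_{ij},c_{ij})$ be a finite nonrandom array in $\ell_2\times\mathbb R^n\times\mathbb R$. Suppose that within each row either $h_{ij}$ or $p_{ij}$ is constant. Put*

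$$\mathsf P_{ij}=\langle p_{ij},Zh_{ij}\rangle+c_{ij},\qquad \mathsf A_{ij}=|h_{ij}|\langle g,p_{ij}\rangle+|p_{ij}|\langle\xi,h_{ij}\rangle+c_{ij}.$$

*Then, for every $x$,*

$$P(\min_i\max_j\mathsf P_{ij}<x)\le2P(\min_i\max_j\mathsf A_{ij}\le x),$$
$$P(\max_i\min_j\mathsf P_{ij}>x)\le2P(\max_i\min_j\mathsf A_{ij}\ge x).$$

*Proof.* Gordon (1985) proved the following for two Gaussian arrays with equal means and variances. If the first has covariances no larger within rows and no smaller between rows, then its min–max is stochastically larger.

Add $\zeta|h_{ij}||p_{ij}|$ to $\mathsf P_{ij}$, where $\zeta$ is an independent standard normal. The covariance of this array minus that of $\mathsf A$ is

$$(|h||h'|-\langle h,h'\rangle)(|p||p'|-\langle p,p'\rangle).$$

This is nonnegative and vanishes within rows. Apply Gordon's theorem and restrict to $\zeta\le0$. Changing signs gives the second inequality. $\square$

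We apply the lemma conditionally on $\varepsilon$. It extends to countable arrays by monotone limits, and to the arrays below by separability. Indeed, $h$ always ranges over a bounded subset of $\mathcal H$. Such a set is relatively compact in $\ell_2$, and $Zh$ and $\langle\xi,h\rangle$ are almost surely uniformly continuous on it.

**Lemma 2.** *For every convex fit $\hat\beta$ with penalty $J$, there is a unit vector $p$ such that*

$$\langle p,r(\beta)\rangle\ge\langle p^\uparrow,r(\hat\beta)^\uparrow\rangle\qquad\text{whenever }J(\beta)\le J(\hat\beta).$$

*Proof.* Let $\Pi$ be the convex hull of the permutations of $\hat r=r(\hat\beta)$. Then $L\le L(\hat r)$ on $\Pi$. Consider the convex set

$$\{r(\beta)-\pi:J(\beta)\le J(\hat\beta),\ \pi\in\Pi\},$$

which contains zero. Suppose zero is an interior point.

By nondegeneracy, there are $\beta_1,r_1$ with $J(\beta_1)\le J(\hat\beta)$ and $L(r_1)\le L(\hat r)$, one inequality being strict. For small $\eta>0$ we can write $\eta\{r_1-r(\beta_1)\}=r(\beta_2)-\pi$, with $J(\beta_2)\le J(\hat\beta)$ and $\pi\in\Pi$. The slope $(\beta_2+\eta\beta_1)/(1+\eta)$ has residual vector $(\pi+\eta r_1)/(1+\eta)$. By convexity, its criterion value is strictly smaller than that of $\hat\beta$, a contradiction.

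There is therefore a supporting hyperplane at zero. Its unit normal $p$ satisfies $\langle p,r(\beta)\rangle\ge\max_{\pi\in\Pi}\langle p,\pi\rangle=\langle p^\uparrow,\hat r^\uparrow\rangle$. $\square$

The last lemma shows that $q$ bounds how fast Gaussian noise spreads the ordered errors. Define

$$S(x)=\sup\{\langle u,x\rangle:u_1\le\dots\le u_n,\ |u|\le1\},$$

which is sublinear and at most $|x|$. Put $x_t=(\varepsilon+tg)^\uparrow$ and $m_t=E(x_t\mid\varepsilon)$.

**Lemma 3.** *With probability tending to one, uniformly in $F$ and $T>0$, the following hold for all $0\le t\le T$:*

(a) $S(\pm(x_t-m_t))\le C\ell^2T$;

(b) $S(m_t-m_T)=0$;

(c) $S(m_T-m_t)\le(T-t)\sqrt{nq(T^2)}+\ell^5T$.

*Proof.* Suppose that, for every $k$, the last $k$ entries of $x$ sum to at most $B\sqrt k$, and the first $k$ sum to at least $-B\sqrt k$. Summation by parts, applied to the positive and negative parts of $u$, gives

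$$S(x)\le2B\Big(\sum_{k\le n}k^{-1}\Big)^{1/2}\le CB\sqrt\ell. \tag{8}$$

Sorting is 1-Lipschitz, so each such partial sum of $x_t$ is a $T\sqrt k$-Lipschitz function of $g$. Gaussian concentration and (8), with $B=\ell T$, prove (a) on a grid of mesh $T/n$. Between grid points, $x_t-m_t$ moves by at most $T(|g|+\sqrt n)/n$. This proves (a).

For nondecreasing $u$, the map $x\mapsto\langle u,x^\uparrow\rangle$ is convex. Thus $t\mapsto\langle u,m_t\rangle$ is convex and even, which proves (b).

For (c), fix $t>0$ and put $W_i=\varepsilon_i/t+g_i$. Let $g_{[t]}$ list the $g_i$ in increasing order of $W_i$. Then $dx_t/dt=g_{[t]}$ almost everywhere. With $\psi=\psi_{t^2}$ and $\eta_i=g_i-\psi(W_i)$,

$$S(g_{[t]})\le\Big\{\sum_i\psi(W_i)^2\Big\}^{1/2}+S(\eta_{[t]}).$$

By Proposition 1(ii), $\psi(W_i)$ is sub-Gaussian. We may thus truncate $g_i$ and $\psi(W_i)$ at $\pm\ell$, changing all relevant probabilities and expectations by $O(e^{-c\ell^2})$. The truncated sum of squares has mean at most $nq(t^2)$ and variance at most $\ell^2nq(t^2)$. The expected excess of its square root over $\sqrt{nq(t^2)}$ is therefore at most $\ell$.

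Choose $y_k$ with $P(W>y_k)=k/n$. By (6) and Bernstein's inequality, with probability $1-O(e^{-c\ell^2})$, for all $k$,

$$\sum_i\eta_iI(W_i>y_k)\le C\ell^3\sqrt k,\qquad|\#\{i:W_i>y_k\}-k|\le C\ell^2\sqrt k.$$

The last $k$ entries of $\eta_{[t]}$ then sum to at most $C\ell^3\sqrt k$. The first $k$ are treated symmetrically. On the exceptional event use $S(\eta_{[t]})\le|\eta|$. By (8),

$$E\{S(g_{[t]})-\sqrt{nq(t^2)}\}_+\le C\ell^4.$$

Sublinearity of $S$ and monotonicity of $q$ now give

$$S(m_T-m_t)\le(T-t)\sqrt{nq(T^2)}+\int_0^TE\big[\{S(g_{[s]})-\sqrt{nq(s^2)}\}_+\mid\varepsilon\big]\,ds.$$

Markov's inequality proves (c). $\square$

### 5.3 Proof of Theorem 1

Fix $\eta>0$ with $(1+2\eta)^2\le1+\delta$, and put $T=(1+\eta)\sqrt v$. For $t\le\sqrt v$, let $t^+$ be the smallest point of $\{k\sqrt v/n:1\le k\le n\}$ that is at least $t$.

For $K=K_{J,c}$, let $K(t)=\{\theta_0-\theta:\theta\in K,\ |\theta_0-\theta|\le t\}$. When this set is nonempty, define

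$$M_K(t)=\max_{h\in K(t)}\langle-\xi,h\rangle,\qquad\omega_K(t)=EM_K(t).$$

The function $M_K$ is concave in $t$.

*Step 1: concentration.* With probability tending to one,

$$|M_K(t)-\omega_K(t)|\le C\ell T \tag{9}$$

for all $K$, at all grid points and at $t=T$.

To see this, fix $J$ and $t$. We have $0\le\omega_K(t)\le2R_n\sqrt n$. Group the values of $c$ according to the interval $[kT,(k+1)T)$ containing $\omega_K(t)$. Within a group, the events $\{M_K(t)>(k+1)T+C\ell T\}$ are nested in $c$, and so are the events $\{M_K(t)<kT-C\ell T\}$. By Gaussian concentration, each union has probability at most $e^{-C^2\ell^2/2}$. There are $e^{O(\ell^2)}$ choices of $(J,t,k)$, so a large $C$ gives (9).

*Step 2: a lower bound near the true slope.* Index rows by $(J,\beta,u)$, where $J(\beta)<\infty$, $\|\beta\|_{\mathcal H}\le R_n$, $|h|\le\sqrt v$, and $u$ is a nondecreasing unit vector. Index columns by the permutations $p$ of $u$. With $K=K_{J,J(\beta)}$, take the entries

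$$\langle p,\varepsilon+Zh\rangle-\langle u,m_{|h|}\rangle+\omega_K(|h|^+).$$

The row maximum of the auxiliary array is

$$\langle u,x_{|h|}-m_{|h|}\rangle+\langle\xi,h\rangle+\omega_K(|h|^+).$$

By Lemma 3(a) and (9), this is at least $-C\ell^2T$ in every row, with probability tending to one. Lemma 1 gives, simultaneously for all rows and with probability tending to one,

$$\langle u,r(\beta)^\uparrow\rangle\ge\langle u,m_{|h|}\rangle-\omega_K(|h|^+)-C\ell^2T. \tag{10}$$

*Step 3: an upper bound at radius $T$.* Now index rows by $(K,p)$, with $K(T)$ nonempty and $|p|=1$. Index columns by $h\in K(T)$, and take the entries

$$\langle p,\varepsilon+Zh\rangle-\langle p^\uparrow,m_T\rangle+\omega_K(T).$$

In the auxiliary array choose the column attaining $M_K(T)$. Its entry is at most

$$S(x_{|h|}-m_T)-M_K(T)+\omega_K(T)\le C\ell^2T,$$

by Lemma 3(a), (b) and (9). Lemma 1 gives, simultaneously for all $K,p$ and with probability tending to one,

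$$\min_{h\in K(T)}\langle p,\varepsilon+Zh\rangle\le\langle p^\uparrow,m_T\rangle-\omega_K(T)+C\ell^2T. \tag{11}$$

*Step 4: conclusion.* Work on the events in (9)–(11) and Lemma 3(c). Let $\hat\beta$ be a convex fit with $\|\hat\beta\|_{\mathcal H}\le R_n$ and $t=|\hat\theta-\theta_0|\le\sqrt v$. Put $K=K_{J,J(\hat\beta)}$, and take $p$ from Lemma 2.

The left side of (10), with $\beta=\hat\beta$ and $u=p^\uparrow$, is at most the left side of (11). Hence

$$\omega_K(T)-\omega_K(t^+)\le S(m_T-m_t)+C\ell^2T\le(T-t^+)\sqrt{nq(T^2)}+C\ell^5T.$$

Here $nq(T^2)\le(1+\eta)^2d$, $T-t^+\ge\eta\sqrt v$, and $\ell^5=o(\sqrt d)$. By (9), the chord of $M_K$ over $[t^+,T]$ has slope at most $(1+2\eta)\sqrt d$. By concavity, all slopes beyond $T$ satisfy the same bound.

As observed by Chatterjee (2014), $|\tilde\theta_K-\theta_0|$ maximizes

$$s\mapsto\sqrt{v/d}\,M_K(s)-s^2/2.$$

This follows directly from the definition of $\tilde\theta_K$. The slope bound shows that this function is strictly decreasing beyond $(1+2\eta)\sqrt v$. $\square$

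### 5.4 Proofs of Theorems 2(i) and 3(i)

For $w_k=(1-\sqrt{\nu_D/\nu_k})_+$ and $D\to\infty$, assumption (A3) and Riemann sums give

$$\sum w_k\sim\frac{aD}{a+1},\qquad\sum w_k(1-w_k)\sim\frac{\sum w_k}{2a+1}. \tag{12}$$

Take $v=(1-\delta)v_n$ and $d=nq(v_n)$. Theorem 1 applies because $q$ is nondecreasing and $d=Av_n^{-1/(2a)}$. Choose $D$ with $(2a+1)\nu_D\sim v_n$. By (5) and (12), $\sum w_k\sim d$.

We use the prior of Pinsker (1980). Give $\theta_0$ independent centered normal coordinates with variances

$$\pi_k=(1-\eta)\frac{v_n}d\,\frac{w_k}{1-w_k},$$

where $\eta>0$ is small. Then

$$\pi_k/\nu_k=(1-\eta)\frac{v_n}{d\nu_D}w_k(1-w_k)=O(1/d),\qquad\sum\pi_k/\nu_k\to1-\eta.$$

By Chebyshev's inequality, the prior probability of $\|\beta_0\|_{\mathcal H}\le1$ tends to one.

Given $\tilde Y$, the coordinates of $\theta_0$ are independent and normal, with variances at most $v/d$. By (12), the sum of these variances is at least

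$$(1-\eta)\frac vd\sum_k\frac{w_k}{1-\delta(1-w_k)}\ge(1-\eta)v\Big\{1+\frac\delta{2a+1}+o(1)\Big\}.$$

For small $\eta$, this exceeds $(1+3\delta')v$ for some $\delta'>0$. Anderson's inequality and the lower tail bound for weighted chi-square variables then give, for every point $\theta$,

$$P\{|\theta-\theta_0|^2\le(1+2\delta')v\mid\tilde Y\}\le e^{-cd}. \tag{13}$$

It remains to cover all the points $\tilde\theta_K$. Let $V_K$ be the maximum defining $\tilde\theta_K$. For nested sets $K\subset K'$, strong concavity gives

$$|\tilde\theta_K-\tilde\theta_{K'}|^2\le2(V_{K'}-V_K).$$

The event $\sum\nu_k\tilde Y_k^2\le R_n^2$ has probability tending to one, and on it all $|V_K|\le CR_n^2$. For each $J$, divide this range into intervals of length $v/n$. All the fits are then covered by $e^{O(\ell^2)}$ balls of radius $\sqrt{2v/n}$, with centers depending only on $\tilde Y$.

By (13), $\inf_K|\tilde\theta_K-\theta_0|^2>(1+\delta')v$ with joint probability tending to one. The same is therefore true for some deterministic sequence of slopes in the unit ball. Theorem 1 now proves Theorem 2(i).

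For Theorem 3(i), translate and rescale so that $\theta_0=0$ and $v=1$. Apply Theorem 1 with $\mathcal H=\mathbb R^D$ and $d=(1-\delta)D$. With probability tending to one, $\tilde\theta_K=\xi/\sqrt d$. Its squared norm tends to $1/(1-\delta)>1$, which gives the result. $\square$

### 5.5 Proofs of Theorems 2(ii) and 3(ii)

Sums involving $B_k$ run over the indices with $w_k>0$. Put

$$B_k=d(1/w_k-1),\qquad\tau(\mu)=\sum_k(\mu+B_k)^{-1},$$

so that $\tau(d)=\tau_0$. In both theorems $d\asymp D$, $d/\ell^{10}\to\infty$, and $B_1=O(d)$.

*Step 1: three inequalities.* There are constants $c,x_0\in(0,1)$ such that, for large $n$ and uniformly in $\beta_0$,

$$c\le\tau_0\le1-c,\qquad\frac1v\sum_k(1-w_k)^2\theta_{0k}^2+\frac1d\sum_kw_k^2\le1-c, \tag{14}$$

$$d\sum_k(x_0d+B_k)^{-2}\ge\{1+\tau(x_0d)\}^2. \tag{15}$$

In Theorem 3, $B_k=0$ and $\tau_0=D/d$, so (14) is immediate. Inequality (15) reads $\tau_0\ge(x_0+\tau_0)^2$, which holds for small $x_0$.

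In Theorem 2, $1\le d/\{nq(v_n)\}\le1+\delta/2$ and $\sum w_k\sim(1+\delta/4)^{-1/(2a)}nq(v_n)$. This bounds $\tau_0$. The second expression in (14) is at most

$$\frac{\nu_D}v+\frac{\sum w_k^2}d\le\frac{1+2a\tau_0}{2a+1}+o(1).$$

For (15), put $f_x(s)=\{x+s^a/(1-s^a)\}^{-1}$ on $(0,1)$. For fixed $x$,

$$d\sum(xd+B_k)^{-2}\sim\frac Dd\int f_x^2,\qquad\tau(xd)\sim\frac Dd\int f_x.$$

As $x\downarrow0$, $\int f_x^2\to\infty$ because $2a>1$. The functions $f_x$ are uniformly bounded away from $s=0$, so Cauchy–Schwarz gives $\int f_x=o\{(\int f_x^2)^{1/2}\}$. This proves (15).

*Step 2: choice of a multiplier.* Rescale so that $v=1$. For $0<\mu\le d$, put $\tau=\tau(\mu)\ge\tau_0$ and $\Psi=\psi^{\tau-\tau_0}$. The definition of $\rho$ gives

$$\Psi(x)=\rho'(x-\tau\Psi(x)).$$

Let $b_k=B_k\theta_{0k}/(\mu+B_k)$ if $w_k>0$, and let $b_k=\theta_{0k}$ otherwise. Define the continuous function

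$$N(\mu)=|b|^2+nE\Psi(W)^2\sum_k(\mu+B_k)^{-2}.$$

Since $|\Psi|\le|\psi|$, (14) gives $N(\mu)\le(d/\mu)^2(1-c)$. By (3) and Proposition 1(iii), $nE\Psi^2\ge d/(1+\tau)^2$. Hence (15) gives $N(x_0d)\ge1$.

We can therefore fix a nonrandom $\mu$ with

$$N(\mu)=1-1/\ell,\qquad x_0\le\mu/d\le1-c/3.$$

The product $\mu\tau(\mu)$ is nondecreasing, so $\tau\le\tau_0d/\mu$. Proposition 1(iii) yields

$$nEU\Psi(W)\ge\frac d{1+\tau-\tau_0}\ge\frac\mu{\tau_0+(1-\tau_0)\mu/d}\ge(1+2\eta)\mu \tag{16}$$

for every sufficiently small constant $\eta>0$.

*Step 3: the auxiliary problem.* Write $\rho(x)=\sum_i\rho(x_i)$ for vectors, and let $\rho^*$ be its convex conjugate. Put $\mathcal P(h)=\frac12\sum B_k(\theta_{0k}-h_k)^2$. Criterion (4) equals

$$\sup_p\{\langle p,\varepsilon+Zh\rangle-\rho^*(p)\}+\mathcal P(h),$$

on the affine space where $h_k=\theta_{0k}$ whenever $w_k=0$. Its auxiliary array is

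$$\mathsf A(h,p)=\langle p,\varepsilon+|h|g\rangle+|p|\langle\xi,h\rangle-\rho^*(p)+\mathcal P(h).$$

Set $p^\circ=\Psi(\varepsilon+g)$, coordinatewise, and $r^\circ=\varepsilon+g-\tau p^\circ$. Then $p^\circ=\nabla\rho(r^\circ)$. Both $|p^\circ|^2$ and $\langle p^\circ,g\rangle$ have variance $O(\ell^2d)$, by $|\Psi|\le|\psi|$ and sub-Gaussianity. Thus, with probability tending to one, $|p^\circ|^2\asymp d$ and, by (16),

$$\langle p^\circ,g\rangle\ge(1+\eta)\mu.$$

The quadratic $\mathcal Q(h)=\mu|h|^2/2+|p^\circ|\langle\xi,h\rangle+\mathcal P(h)$ has minimizer $h^\circ$ with free coordinates $h_k^\circ=b_k-|p^\circ|\xi_k/(\mu+B_k)$. Since $|b|\le1$ and $\mu\asymp d\asymp D$, Chebyshev's inequality gives

$$|h^\circ|^2=1-1/\ell+O_p(\ell/\sqrt d),\qquad\langle\xi,h^\circ\rangle=-\tau|p^\circ|+O_p(1). \tag{17}$$

Put $V=\rho(r^\circ)+\tau|p^\circ|^2+\mathcal Q(h^\circ)-\mu/2$. Fenchel's equality shows that, on the sphere $|h|=1+\eta$,

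$$\mathsf A(h,p^\circ)\ge V+\eta\langle p^\circ,g\rangle-\mu(\eta+\eta^2/2)\ge V+\eta^2\mu/2. \tag{18}$$

By (17), changing the first coordinate of $h^\circ$ by $o_p(1)$ produces $h^1$ with $|h^1|=1$. It satisfies $\mathcal Q(h^1)=\mathcal Q(h^\circ)+o_p(d)$ and $\Delta:=\tau|p^\circ|+\langle\xi,h^1\rangle=O_p(1)$. In particular, $\langle\xi,h^1\rangle<0$ with probability tending to one. Fenchel's inequality and the Lipschitz continuity of $\rho'$ then give

$$\sup_p\mathsf A(h^1,p)\le\rho(r^\circ+\Delta p^\circ/|p^\circ|)+\mathcal P(h^1)\le V+o_p(d). \tag{19}$$

*Step 4: return to the estimator.* We have $V=\bar V(\varepsilon)+o_p(d)$ for some function $\bar V$ of the errors alone. Indeed, the gradient of $\rho(r^\circ)+\tau|p^\circ|^2/2$ in $g$ is $p^\circ$. By the Gaussian Poincaré inequality, its expected conditional variance given $\varepsilon$ is $O(d)$. Also

$$\mathcal Q(h^\circ)=\text{constant}+|p^\circ|\langle\xi,b\rangle-\frac{|p^\circ|^2}2\sum_k\frac{\xi_k^2}{\mu+B_k}.$$

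Both this expression and $|p^\circ|^2$ are within $o_p(d)$ of constants.

Apply Lemma 1 to (18), with rows $h$. With probability tending to one, the criterion is at least $\bar V+\eta^2\mu/4$ on the sphere $|h|=1+\eta$.

On the ball $|h|\le1+\eta$, interchange minimum and supremum by the minimax theorem. Apply Lemma 1 to (19), with rows $p$. With probability tending to one, the minimum over this ball is at most $\bar V+\eta^2\mu/8$.

By convexity, every minimizer lies inside the ball. In the original scale, $|\hat\theta-\theta_0|^2\le(1+\eta)^2v$. All the bounds are uniform in $\beta_0$, and a small $\eta$ proves both statements. $\square$

### 5.6 Proof of Theorem 4

Let $f_v$ and $F_v$ be the density and distribution function of $\varepsilon+\sqrt vU$. For $v\le1$,

$$f_v\le Cv^{-b/2}\min(F_v,1-F_v),\qquad f_v(0)\ge cv^{-b/2}. \tag{20}$$

The second bound is immediate. For $b=0$, the first holds for $F$ itself and is preserved by convolution, by Jensen's inequality. For $b>0$, it follows on $[-2,2]$ from $\sup f_v\le Cv^{-b/2}$. Outside that interval, the part of $F$ on $|x|>1$ is handled as for $b=0$, and the remaining part contributes a Gaussian tail.

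Since $j=\sqrt v\,f_v\circ F_v^{-1}$, (7) and (20) give $q(v)\le Cv^{1-b}$. Taking the sign function in (3) gives $q(v)\ge4vf_v(0)^2$. Hence $q(v)\asymp v^{1-b}$, and (5) gives the order of $v_n$.

For the non-convex estimators we use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Section 5). Over a class of sets of VC dimension $O(D)$, with probability tending to one,

$$|P_n(E)-P(E)|\le C\big\{\sqrt{P(E)D\ell/n}+D\ell/n\big\}\qquad\text{for all }E. \tag{21}$$

It applies to the slabs $\{|y-\sum_{k\le D}z_k\theta_k|\le s\}$ and to their differences with a fixed set. Our choices give $D\ell/n=o(\sigma_n^{1-b})$. Write $t=|\theta-\theta_0|$. The truncation of $\theta_0$ is feasible and has $t\le C\sigma_n$.

For $b>0$, the estimator maximizes the empirical mean of $(1-r^2/\sigma_n^2)_+^3$, which is a mixture of slab indicators. Its population mean is at least $c\sigma_n^{1-b}$ at the truncated slope. If $t\ge M\sigma_n$, that mean is at most $2\sigma_n\sup f_{t^2}\le CM^{-b}\sigma_n^{1-b}$. For a large constant $M$, (21) excludes all such points.

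For $b=0$, put $H=I(|r|>1)-I(|\varepsilon|>1)$. The error density is bounded, so $E|H|\le C\min(t,1)$. The uniform component contributes at least $c\min(t,1)$ to $EH$. The Cauchy component contributes a nonnegative amount, by symmetry and unimodality. By (21), $P_nH\le C\sigma_n$ at the truncated slope, while $P_nH\ge cM\sigma_n/2$ whenever $t\ge M\sigma_n$. A large $M$ completes the proof. $\square$
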